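# The memory cost of the XConv error guarantee: tight bounds in bits

Claude

*Autonomous unpublished manuscript*

## Abstract

XConv reduces the memory needed to train a convolutional layer by keeping $r$ random projections of each image in a batch $X\in\mathbb R^{N\times B}$. It estimates a weight gradient $\operatorname{tr}(XY^\top)$, where $Y$ is a shifted residual, with error of order $\|XY^\top\|_F/\sqrt r$. We determine how many bits any method must keep to give this guarantee for every residual. The method may be nonlinear and data-dependent, and shared randomness is free.

Fix a sufficiently small relative error $\varepsilon$ and a failure probability $\delta\le1/3$, and put $r=\lceil\varepsilon^{-2}\ln(1/\delta)\rceil$. For batches with singular values $\sigma_1\ge\dots\ge\sigma_B>0$ and $N\ge3B+r$, the optimal expected number of bits is, up to absolute constants,
$$
\sum_{i=1}^{r}\sum_{j=1}^{B}\log_2\Big(2+\frac{\sum_{l\ge i}\sigma_l^2}{B\,\sigma_j^2}\Big).
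$$
An unbiased, polynomial-time modification of XConv attains this bound. For $L$-bit integer activations with $B\ge2$ and $L\ge\log_2N$, the answer is $\Theta(rB+B\min\{r,B\}L)$. When $r$, $B/r$ and $L/\log N$ tend to infinity, matching the mean squared error of XConv with $r$ probes takes $(1+o(1))\,rBL$ bits. In that regime XConv with sign probes is optimal, including the leading constant.

## 1 Introduction

Backpropagation needs the input of each layer long after that input was computed. XConv (Thatipelli et al., 2021) keeps only a Gaussian sketch $Z^\top X$ of the input of a convolutional layer and recovers the weight gradients by randomized trace estimation. The sketch holds $rB$ real numbers. We ask whether a better use of memory could give the same error bound.

Two bodies of work come close to this question. Lower bounds for trace estimation count matrix–vector products (Wimmer et al., 2014; Woodruff et al., 2022). They do not constrain a forward pass that sees all of $X$ and may store any function of it. Bounds for compressing inner products and matrix products do count bits (Clarkson & Woodruff, 2009; Alon & Klartag, 2017), but they measure error against $\|X\|_F\|Y\|_F$.

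XConv promises more than this. It applies the same probes to every image, so its error scales with $\|XY^\top\|_F$. This can be arbitrarily smaller than $\|X\|_F\|Y\|_F$ when the contributions of different images cancel. We show that the cost of respecting these cancellations is determined by the singular values of the batch.

**Practical implications.** On a well-conditioned batch, a constant number of bits per sketch entry preserves the error bound of XConv up to constants. On sufficiently ill-conditioned batches, no fixed number of bits per entry does, whatever compression is used. Our lower bounds concern worst-case residuals. They do not say that successful training requires this guarantee.

**Contributions.**

- We give an unbiased way to round and encode the XConv sketch of a full-rank batch, and bound its expected length in terms of the spectrum (Theorem 1).
- We prove a matching lower bound for every positive spectrum, for small $\varepsilon$, $\delta\le1/3$ and $N\ge3B+r$. No logarithmic factors are lost (Theorem 2).
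- For integer activations of at least $\log_2N$ bits, we show that the memory of XConv can be reduced by more than a constant factor only when $r\gg B$. For $1\ll r\ll B$ and $L\gg\log N$, we find the sharp constant (Theorem 3).

**Outline.** Section 2 explains the ideas and Section 3 states the results. Section 4 gives the algorithm, and Section 5 evaluates the bound on some spectra. All proofs are in the appendix.

## 2 Overview

Take a residual of rank one, $Y=uy^\top$ with $\|u\|=1$. The guarantee then asks for $u^\top Xy$ to within $\varepsilon\|Xy\|$. The stored information must therefore be most precise along those combinations $y$ of images that nearly cancel.

Rounding the sketch entry by entry ignores this structure. We instead pass each rounding error on to the later images, so that the rounded sketch is exactly $(Z+E)^\top X$ for a centered random matrix $E$. Rounding then acts as a perturbation of the probes and respects every cancellation in the batch. The rows of the rounded sketch also lie close to the leading singular subspaces of $X$. Later rows can thus be predicted from earlier ones, and only the prediction errors need to be stored.

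For the lower bound, we hide random digits in a triangular matrix with approximately the prescribed spectrum, and append rows to make the spectrum exact. A decoder that knows the earlier columns and the leading digits of the next column can choose $y$ to cancel everything it knows. The permitted error shrinks accordingly, and the next digits become readable. Two arrangements of the digits, one for the head of the spectrum and one for its tail, together match the upper bound.

## 3 Theory

We write $\log$ for $\log_2$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

**Single channel case.** The columns of $X\in\mathbb R^{N\times B}$ are the $B$ input images. The gradient of a convolution weight is $\operatorname{tr}A$, where $A=XY^\top$ and $Y$ is a circular shift of the backpropagated residual. Shifts are invertible, so every $Y\in\mathbb R^{N\times B}$ can arise for any given weight.

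XConv draws a standard Gaussian matrix $Z\in\mathbb R^{N\times r}$ and returns $G=\frac1r\operatorname{tr}(Z^\top AZ)$. This estimate is unbiased, with
$$
\mathbb E(G-\operatorname{tr}A)^2=V_r(A):=\frac{\|A\|_F^2+\operatorname{tr}(A^2)}{r}.
$$
By Proposition 1 of Thatipelli et al. (2021), which builds on Cortinovis & Kressner (2022), with probability at least $1-2e^{-t}$,
$$
|G-\operatorname{tr}A|\le4\|A\|_2\frac tr+2\|A\|_F\sqrt{\frac tr}.\tag{1}
$$

A *scheme* for a class $\mathcal X$ of batches consists of shared randomness $\omega$ and two measurable maps.

- The encoder maps $(X,\omega)$ to a binary string $M$, which is prefix-free for each $\omega$.
- The decoder maps $(M,Y,\omega)$ to an estimate $\widehat G$.

The *memory* of the scheme is $\sup_{X\in\mathcal X}\mathbb E|M|$. As in XConv, we do not charge for random numbers regenerated from a seed or for temporary workspace. Arithmetic is exact, and $Y$ does not depend on $\omega$. The scheme is *$(\varepsilon,\delta)$-accurate* if
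$$
\mathbb P\big(|\widehat G-\operatorname{tr}A|>\varepsilon\|A\|_F\big)\le\delta\qquad\text{for all }X\in\mathcal X\text{ and all }Y.
$$

Let $\mathcal X(\sigma)$ be the class of batches with singular values $\sigma_1\ge\dots\ge\sigma_B>0$. Define
$$
\tau_i^2=\frac1B\sum_{l\ge i}\sigma_l^2,\qquad
\psi_i=\sum_{j=1}^B\log\Big(2+\frac{\tau_i^2}{\sigma_j^2}\Big),\qquad
\Psi_r(\sigma)=\sum_{i=1}^r\psi_i,
$$
where $\tau_i=0$ for $i>B$. Thus $\tau_i^2$ is the energy per image left by the best approximation of rank $i-1$. The $\psi_i$ are nonincreasing and at least $B$, so
$$
rB\le\Psi_r\le\Psi_{r'}\le(r'/r)\Psi_r\qquad\text{for }r\le r'.\tag{2}
$$

**Theorem 1.** *Let $r\ge1$, and let $X$ have full column rank and singular values $\sigma$. For every $Y$, Algorithm 1 returns an unbiased estimate of $\operatorname{tr}A$ with variance at most $V_r(A)+\|A\|_F^2/(12r)$. For every $t>0$, with probability at least $1-5e^{-t}$,*
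$$
|\widehat G-\operatorname{tr}A|\le5\|A\|_2\frac tr+3\|A\|_F\sqrt{\frac tr}.
$$
*Apart from the single integer $\lfloor\log\tau_1\rfloor$, which records the scale of $X$, the algorithm stores at most $C\,\Psi_r(\sigma)$ bits in expectation.*

The algorithm needs no advance knowledge of $\sigma$. The next theorem shows that even a scheme designed for one known spectrum can save only a constant factor.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0<\delta\le1/3$, $r=\lceil\varepsilon^{-2}\ln(1/\delta)\rceil$ and $N\ge3B+r$. For every $\sigma_1\ge\dots\ge\sigma_B>0$, the least memory of an $(\varepsilon,\delta)$-accurate scheme for $\mathcal X(\sigma)$ is $\asymp\Psi_r(\sigma)$.*

*For every integer $r\ge1$ and $N\ge3B+r$, the least memory of an unbiased scheme for $\mathcal X(\sigma)$ with variance at most $3\|A\|_F^2/r$ is also $\asymp\Psi_r(\sigma)$.*

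Both lower bounds use only residuals of rank one.

We next turn to activations of fixed precision. For $L\ge2$, let $\mathcal X_L$ be the class of integer batches, of any rank, whose entries have absolute value less than $2^{L-1}$. With random sign probes, XConv stores its sketch exactly in $rB(L+\lceil\log N\rceil)$ bits, and its variance is at most $V_r(A)$.

**Theorem 3.**

*(a) Let $\varepsilon,\delta,r$ be as in the first part of Theorem 2, and let $B\ge2$, $N\ge B+r$ and $L\ge\log N$. The least memory of an $(\varepsilon,\delta)$-accurate scheme for $\mathcal X_L$ is*
$$
\asymp\ rB+B\min\{r,B\}\,L.
$$

*(b) Let $r\ge1$ and $N\ge B$. Every scheme for $\mathcal X_L$ whose mean squared error is at most $V_r(A)$ for all $X$ and $Y$ has memory at least*
$$
\Big(1-C\big(r^{-1/3}+L^{-1/2}+\sqrt{r/B}\big)\Big)\,rBL.
$$
*For unbiased schemes, the term $r^{-1/3}$ can be omitted.*

Under the assumptions of part (a), the best possible saving over XConv is a constant factor when $r\le B$. It is a factor $\asymp\min\{L,r/B\}$ when $r>B$. Part (b) shows that the saving tends to one when $r$, $B/r$ and $L/\log N$ all grow.

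**Multi-channel case.** Stack the input channels $X^1,\dots,X^{C_{\rm in}}$ into one matrix $X$. The gradient of a weight joining input channel $n$ to output channel $m$ is again $\operatorname{tr}(XY^\top)$. Here $Y$ contains a shift of the residual $\delta Y^m$ in block $n$ and zeros elsewhere, so
$$
\|XY^\top\|_F^2=\sum_{n'}\|X^{n'}(\delta Y^m)^\top\|_F^2.
$$
Theorem 1 applies to the stacked matrix, and one stored string serves every weight. The lower bounds also carry over, with $N$ the number of pixels per channel: put the hard batch in one channel and set the others to zero.

## 4 Backpropagation with a rounded sketch

Algorithm 1 changes only how the sketch is stored. Integers are written in a signed Elias code, which uses at most $C\log(2+a^2)$ bits for the integer $a$. We write $[x]$ for the integer nearest to $x$.

> **Algorithm 1.** The seed generates a standard Gaussian $Z\in\mathbb R^{N\times r}$, a Haar orthogonal $O\in\mathbb R^{B\times B}$, and dithers $\theta_{ij}$ uniform on $[-\frac12,\frac12]$, all independent.
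>
> **Forward pass**
>
> 1. Factor $XO=QR$, with $Q^\top Q=I$ and $R$ upper triangular with diagonal entries $d_j>0$. Put $S=Z^\top XO$ and $h_j=2^{\lfloor\log d_j\rfloor}$.
> 2. For each row $i$, and for $j=1,\dots,B$, compute
> $$v_{ij}=S_{ij}+\sum_{l<j}\xi_{il}R_{lj},\qquad n_{ij}=[v_{ij}/h_j+\theta_{ij}],$$
> $$\widehat S_{ij}=h_j(n_{ij}-\theta_{ij}),\qquad \xi_{ij}=(\widehat S_{ij}-v_{ij})/d_j.$$
> 3. Let $k_i=\max\{0,\lfloor i/2\rfloor-1\}$ and $k=\min\{j-1,k_i\}$. Form the least-squares prediction
> $$p_{ij}=\widehat S_{i,\le k}\,(\widehat S_{<i,\le k})^{+}\,\widehat S_{<i,j},$$
> with $p_{ij}=0$ if $k=0$.
> 4. Store $\lfloor\log\tau_1\rfloor$, the integers $\log h_j-\lfloor\log\tau_1\rfloor$, and the integers $a_{ij}=n_{ij}-[p_{ij}/h_j]$.
>
> **Backward pass**
>
> 1. Recover $\widehat S$ row by row, from left to right. Each $p_{ij}$ uses only entries already recovered.
> 2. Return $\widehat G=\frac1r\operatorname{tr}(\widehat SO^\top Y^\top Z)$.

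The backward pass needs neither $Q$ nor $R$. The work is $O(NB(B+r))$ arithmetic operations plus a polynomial in $r$ and $B$.

## 5 Examples

The table gives the order of $\Psi_r/(rB)$, the optimal number of bits per sketch entry under the assumptions of Theorem 2. For the power laws we take $r\le B/16$, and the constants depend on $\alpha$.

| Spectrum | Bits per entry |
|---|---|
| bounded condition number | $1$ |
| $\sigma_j=j^{-\alpha}$, $0\le\alpha<1/2$ | $1$ |
| $\sigma_j=j^{-1/2}$ | $\log\log(B/r)$ |
| $\sigma_j=j^{-\alpha}$, $\alpha>1/2$ | $\log(B/r)$ |
| $k\le B/2$ values equal to $\kappa\ge B$, the rest equal to $1$ | $1+\min\{1,k/r\}\log\kappa$ |

The power-law rows follow from $\psi_i\asymp B\log(2+\tau_i^2B^{2\alpha})$. They show that the condition number alone does not determine the cost. It is polynomial in $B$ for every $\alpha>0$, yet the cost changes order at $\alpha=1/2$.

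## 6 Related work

Randomized storage of activations also appears in randomized automatic differentiation (Oktay et al., 2021). Recent work designs low-variance projections and analyzes training with compressed activations (Li et al., 2026; Wei et al., 2026). Our lower bounds apply to arbitrary encoders.

If an error of $\varepsilon\|X\|_F\|Y\|_F$ is acceptable, the batch can be treated as one vector, and $O(r)$ bits suffice once its scale is known. For guarantees of this kind, see Alon & Klartag (2017) and Ordentlich & Polyanskiy (2024). The closest work with a relative guarantee concerns sketches of quadratic forms and subspace norms (Andoni et al., 2016; Li et al., 2020). It gives worst-case bounds up to logarithmic factors. We know of no earlier bound that is tight for each spectrum, and of no earlier sharp constant for the present problem.

Several of our tools are established. Revealing leading digits to expose the next ones is the augmented indexing method (Miltersen et al., 1998). It was applied to sketching by Clarkson & Woodruff (2009) and Kane et al. (2010), and at small failure probability by Jayram & Woodruff (2013). Theorem 3(a) is close to those arguments. The additional step in Theorem 2 is to fit the optimal number of digits into an arbitrary spectrum. Theorem 3(b) uses the identity of Guo et al. (2005), in the spirit of Wu & Verdú (2011).

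Rounding with triangular error feedback goes back to Babai (1986) and is used to quantize network weights (Frantar et al., 2023; Chee et al., 2023). Zamir et al. (2008) combine dithered quantization with prediction. In Algorithm 1, the feedback comes from the matrix being compressed, and the decoder learns the predictor from the sketch itself.

## 7 Conclusion and future work

For sufficiently large images and small relative error, the memory cost of the XConv guarantee is an explicit function of the batch spectrum. The Gaussian sketch attains this cost after suitable rounding and coding. We have not optimized the constants or tested Algorithm 1 in training.

Two questions remain open. One is the sharp constant when $r$ is comparable to $B$. The other is the cost of the intermediate guarantees $\varepsilon(\|XY^\top\|_F+\lambda\|Y\|_F)$, where $\lambda$ models a floor of rounding error.

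## A Appendix

### A.1 Proof of Theorem 1

We use two known facts. The first is Weyl's majorant theorem (Bhatia, 1997, Theorem II.3.6). If $f(e^x)$ is convex and increasing, the sum of $f$ over the absolute eigenvalues of a matrix is at most its sum over the singular values. Applied to $R^{-1}$, it gives, for every $\tau>0$,
$$
\sum_j\log(2+\tau^2/d_j^2)\le\sum_j\log(2+\tau^2/\sigma_j^2).\tag{3}
$$

The second is Theorem 10.5 of Halko et al. (2011). Let $P_k$ project onto the range of $X\Omega$, where $\Omega$ is a standard Gaussian $B\times k$ matrix. If $m\ge2$ and $m+2\le k\le B$, then
$$
\mathbb E\|(I-P_k)X\|_F\le\Big(1+\frac m{k-m-1}\Big)^{1/2}\sqrt B\,\tau_{m+1}.\tag{4}
$$
The projector onto the span of the first $k$ columns of $XO$ has the same law as $P_k$.

**Accuracy.** Given $Z$, $O$ and the earlier dithers, $v_{ij}$ is fixed. Hence $n_{ij}-\theta_{ij}-v_{ij}/h_j$ is uniform on $[-\frac12,\frac12]$. Given $O$, the entries of $\Xi=(\xi_{ij})$ are therefore independent of each other and of $Z$. Each is uniform on a centered interval of length $h_j/d_j\le1$.

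Step 2 gives $\widehat S=S+\Xi R$. Since $RO^\top=Q^\top X$,
$$
\widehat SO^\top=(Z+Q\Xi^\top)^\top X,\qquad
\widehat G=G+\frac1r\operatorname{tr}(\Xi Q^\top AZ).
$$
Given $(Z,O)$, the last term is centered and has variance at most $\|AZ\|_F^2/(12r^2)$. As $\mathbb E\|AZ\|_F^2=r\|A\|_F^2$, this proves unbiasedness and the variance bound.

We also have $\mathbb E[e^{\lambda\xi_{ij}}\mid O]\le e^{\lambda^2/24}$. The last term is thus at most $\sqrt{t/6}\,\|AZ\|_F/r$ in absolute value, except with probability $2e^{-t}$. By Gaussian concentration, $\|AZ\|_F\le\sqrt r\|A\|_F+\sqrt{2t}\|A\|_2$ except with probability $e^{-t}$. Adding these bounds to (1) gives the tail bound.

**Prediction error.** Condition on $O$ and write $\widehat S=WR$, where $W=Z^\top Q+\Xi$. The matrix $Z^\top Q$ is standard Gaussian. So $W$ has independent centered entries of variance at most $13/12$.

Fix $(i,j)$, let $k=\min\{j-1,k_i\}$, and put $\rho_{jk}^2=\sum_{k<l\le j}R_{lj}^2$. Column $j$ of $\widehat S$ equals $W_{\cdot,\le k}R_{\le k,j}+f$. The entries of $f$ are independent, centered and of variance at most $\frac{13}{12}\rho_{jk}^2$. They are also independent of $W_{\cdot,\le k}$. Since the leading $k\times k$ block of $R$ is invertible,
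$$
\widehat S_{ij}-p_{ij}=f_i-W_{i,\le k}(W_{<i,\le k})^+f_{<i}.
$$

Suppose $k\ge1$. The quantity $\|(W_{<i,\le k})^+\|_F^2$ is the sum, over the $k$ columns, of the inverse squared distance from that column to the span of the others. Given $\Xi$ and the other columns, each squared distance is noncentral chi-squared with $i-k$ degrees of freedom. Its inverse therefore has mean at most $1/(i-k-2)\le1/k$. It follows, also when $k=0$, that
$$
\mathbb E\big[(\widehat S_{ij}-p_{ij})^2\mid O\big]\le\tfrac{13}{12}\big(1+\tfrac{13}{12}\big)\rho_{jk}^2\le3\rho_{jk}^2.
$$

**Length.** We have $|a_{ij}|\le1+2|\widehat S_{ij}-p_{ij}|/d_j$. By Jensen's inequality, the expected length of $a_{ij}$ given $O$ is at most $C\log(2+\rho_{jk}^2/d_j^2)$.

If $j\le k_i$, then $\rho_{jk}=d_j$ and the cost is constant. In particular, row $i$ costs at most $CB$ when $k_i\ge B$.

Suppose now that $k=k_i<B$. Put $m=\lfloor k/2\rfloor$ if $k\ge4$, and $m=0$ otherwise. Let $\tau=\tau_{m+1}$ and
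$$
\rho^2=\sum_{j>k}\rho_{jk}^2=\|(I-P_k)X\|_F^2.
$$
Then $\mathbb E\rho\le\sqrt{3B}\,\tau$, by (4) when $m\ge2$ and trivially when $m=0$. We use the inequality
$$
2+\rho_{jk}^2/d_j^2\le(1+\rho_{jk}^2/\tau^2)(2+\tau^2/d_j^2).
$$
Together with concavity of the logarithm and (3), it gives
$$
\sum_{j>k}\log\Big(2+\frac{\rho_{jk}^2}{d_j^2}\Big)\le2B\log\Big(1+\frac{\rho}{\sqrt B\,\tau}\Big)+\psi_{m+1}.
$$
The right side has expectation at most $C\psi_{m+1}$, and $m+1\ge\lceil i/9\rceil$. So all rows together cost at most $C\sum_{i\le r}\psi_{\lceil i/9\rceil}\le9C\Psi_r$ bits in expectation.

Finally, the step sizes cost at most
$$
C\sum_j\big(1+|\log(d_j/\tau_1)|\big)\le C\sum_j\Big(\frac{d_j^2}{\tau_1^2}+\log\Big(2+\frac{\tau_1^2}{d_j^2}\Big)\Big)\le C\psi_1
$$
bits, by (3) and $\sum_jd_j^2\le\|X\|_F^2=B\tau_1^2$. ∎

### A.2 Preparation lemmas for Theorems 2 and 3

There is an absolute constant $\Gamma\ge1$ with the following property (Vershynin, 2018, Theorem 4.4.5). An $a\times b$ matrix with independent centered entries bounded by one has spectral norm at most $\Gamma\sqrt{a+b}$ with probability at least $9/10$. Set
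$$
\eta=\frac1{20\Gamma^2},\qquad\varepsilon_0=\frac{\sqrt\eta}{24},\qquad g=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor,\qquad t=\lceil\ln(1/\delta)\rceil.
$$
Throughout this section, $\varepsilon\le\varepsilon_0$ and $\delta\le1/3$.

We say that a scheme *reads* a class if, for every $X$ in the class, every $y$ and every unit vector $u$, it estimates $u^\top Xy$ to within $3\varepsilon\|Xy\|$ with probability at least $1-\delta$. An $(\varepsilon,\delta)$-accurate scheme reads its own class, by taking $Y=uy^\top$.

Call $X_0\in\mathbb R^{(N-B)\times B}$ *admissible* if its $j$th singular value lies in $[\sigma_j/2,3\sigma_j/2]$ for each $j$. Write $\Sigma=\operatorname{diag}(\sigma)$.

**Lemma 4.** *An $(\varepsilon,\delta)$-accurate scheme for $\mathcal X(\sigma)$ gives a scheme, with no more memory, that reads the admissible matrices.*

*Proof.* Let $X_0=U_0\Sigma_0V^\top$ be a singular value decomposition. Encode
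$$
X=\begin{pmatrix}\frac23X_0\\(\Sigma^2-\frac49\Sigma_0^2)^{1/2}V^\top\end{pmatrix}.
$$
Then $X^\top X=V\Sigma^2V^\top$. So $X\in\mathcal X(\sigma)$ and $\|Xy\|\le2\|X_0y\|$. For $Y=\frac32\binom u0y^\top$, we have $\operatorname{tr}(XY^\top)=u^\top X_0y$ and $\|XY^\top\|_F\le3\|X_0y\|$. ∎

**Lemma 5.** *A scheme that reads a class can be converted, with at most $C$ times the memory, into a scheme with the following property. Let $X$ be in the class, let $y\in\mathbb R^B$ and $h>0$, and let $J$ be a set of at most $gt$ rows on which $|(Xy)_l|\ge h/2$. Given $y$ and $J$, the decoder guesses the signs of these entries. Its expected number of mistakes is at most*
$$
\eta\big(|J|+\|Xy\|^2/h^2\big).
$$

*Proof.* The median of $K$ independent copies fails with probability at most
$$
(4\delta(1-\delta))^{K/2}\le\delta^{K/20}\le e^{-Kt/40}.
$$
For a large enough absolute constant $K$, this is at most $\eta5^{-t}$.

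Split $J$ into at most $g$ groups of at most $t$ rows. For each group, query a $\frac12$-net of the unit sphere on those coordinates, of size at most $5^t$. With probability at least $1-\eta$, all answers for that group are accurate.

Choose a vector that minimizes the largest disagreement with these answers. When they are all accurate, its inner products with the net differ from the true ones by at most $6\varepsilon\|Xy\|$. It is then within $12\varepsilon\|Xy\|$ of the restriction of $Xy$ to the group.

Each wrong sign contributes at least $h^2/4$ to the squared error. So a successful group has at most $576\varepsilon^2\|Xy\|^2/h^2$ wrong signs. Sum over the groups and use $576g\varepsilon^2\le\eta$. The failed groups contribute at most $\eta|J|$ in expectation. ∎

**Lemma 6.** *Let $X$ be a function of $n$ random signs that are independent of $\omega$ and divided into independent blocks. Suppose each block is uniform on a set containing at least $9/10$ of its sign patterns. Suppose also that, in some fixed order, each sign is guessed from $M$, $\omega$ and the true earlier signs, with $e$ expected mistakes in total. Then $\mathbb E|M|\ge n/2-2e$.*

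*Proof.* The signs have entropy at least $n-n\log(10/9)\ge5n/6$. The binary entropy function satisfies
$$
H_2(p)\le p\log5+(1-p)\log\tfrac54\le2p+\tfrac13.
$$
By the chain rule and Fano's inequality, the entropy of the signs given $(M,\omega)$ is at most $2e+n/3$. The difference between the two entropies is at most $H(M\mid\omega)\le\mathbb E|M|$. ∎

In each use of these lemmas, $y$ depends only on true signs and not on $\omega$. Lemma 5 therefore applies conditionally on $X$. We pad matrices with zero rows as needed.

### A.3 Proof of Theorem 2

The upper bounds follow from Theorem 1 and (2). The scale need not be stored, because $\sigma$ is fixed. For $(\varepsilon,\delta)$-accuracy, use $\lceil64\varepsilon^{-2}\ln(5/\delta)\rceil\le Cr$ probes.

For the lower bounds, we prove the following claim.

**Claim.** *If $1\le s\le gt$ and $N\ge3B+s$, every $(\varepsilon,\delta)$-accurate scheme for $\mathcal X(\sigma)$ has memory at least $c\Psi_s(\sigma)$.*

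The first part of the theorem follows by taking $s=gt$, since $cr\le gt\le r$. For the second part, average $\lceil9/\varepsilon_0^2\rceil$ independent copies of the unbiased scheme. By Chebyshev's inequality, the result is $(\varepsilon_0/\sqrt r,1/3)$-accurate. Then $g=r$, and the claim applies with $s=r$.

To prove the claim, apply Lemmas 4 and 5. Let $\mu$ be the memory of the resulting scheme on admissible matrices. It suffices to show that $\mu\ge c\Psi_s$.

**Step 1: one bit per entry.** Take
$$
X=\binom IF\Sigma,
$$
where $F$ is block diagonal with $\lceil B/s\rceil$ blocks. Each block has $s$ rows and at most $s$ columns, and its entries are random signs times $\alpha=1/(\Gamma\sqrt{2s})$. Condition each block on having norm at most one. Then $X$ has at most $2B+s$ rows and is admissible.

To read the signs in column $j$, take $y=e_j$ and $h=2\alpha\sigma_j$. We have $\|Xy\|^2/h^2\le\Gamma^2s$, so the expected number of mistakes is at most $\eta(1+\Gamma^2)s\le s/10$. Lemma 6 gives
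$$
\mu\ge\tfrac3{10}\,sB.\tag{5}
$$

**Step 2: many digits per entry.** Divide $\{1,\dots,B\}$ into consecutive groups $I_1,I_2,\dots$ of size $s$, with the last possibly smaller. Assign each column $j$ to a group $p(j)$, and let $n_p$ be the number of columns assigned to group $p$. We show that, for every assignment,
$$
\mu\ge c\sum_{j=1}^B\ \sum_{l\in I_{p(j)}}\log\Big(2+\frac{s\,\sigma_l^2}{(s+n_{p(j)})\,\sigma_j^2}\Big).\tag{6}
$$

Put $h_{jm}=3^m\sigma_j/\sqrt s$ for $m\ge0$. For $l\in I_{p(j)}$, let $D_{lj}$ be the number of integers $m\ge0$ such that
$$
\tfrac32h_{jm}\le\frac{\sigma_l}{2\Gamma\sqrt{s+n_{p(j)}}}.
$$
For other $l$, set $D_{lj}=0$. With random signs $b_{ljm}$, define
$$
U_{lj}=\sum_{0\le m<D_{lj}}b_{ljm}h_{jm},\qquad X=\Sigma+U=\Sigma(I+\Sigma^{-1}U).
$$
If $D_{lj}\ge1$, then $\sigma_l\ge3\sigma_j$, and so $l<j$. Thus $U$ is strictly upper triangular.

The matrix $\Sigma^{-1}U$ consists of blocks with disjoint rows and disjoint columns. Block $p$ has at most $s$ rows and $n_p$ columns. Its entries are independent, centered and bounded by $1/(2\Gamma\sqrt{s+n_p})$. Condition each block on having norm at most $1/2$, an event of probability at least $9/10$. Then $X$ is admissible.

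Order the signs by increasing $j$, and within a column by decreasing $m$. At stage $(j,m)$, the earlier signs determine the first $j-1$ columns of $X$. These columns span the first $j-1$ coordinate vectors. The earlier signs also determine the part of column $j$ made of digits above $m$, and this part lies in that span. The decoder can therefore compute $y$ such that
$$
Xy=\sigma_je_j+w,\qquad w_l=\sum_{0\le m'\le\min\{m,\,D_{lj}-1\}}b_{ljm'}h_{jm'}.
$$

On the set $J=\{l:D_{lj}>m\}$, the entry $w_l$ has sign $b_{ljm}$ and absolute value at least $h_{jm}/2$. Moreover,
$$
\frac{\|Xy\|^2}{h_{jm}^2}\le s\,9^{-m}+\frac94\sum_{l:\,D_{lj}\ge1}9^{-\max\{0,\,m-D_{lj}+1\}}.
$$
The sum of the right side over $m\ge0$ is at most $2s+3\sum_lD_{lj}$.

Write $n=\sum_{l,j}D_{lj}$. By Lemma 5, the expected total number of mistakes is at most $\eta(4n+2sB)\le n/5+sB/10$. Lemma 6 gives $\mu\ge n/10-sB/5$. Together with (5), this yields $\mu\ge c(n+sB)$. By the definition of $D_{lj}$, the $(l,j)$ term in (6) is at most $C(1+D_{lj})$. This proves (6).

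**Step 3: two assignments.** Let $\tau=\tau_{s+1}$. For $i\le\min\{s,B\}$,
$$
\tau_i^2\le\frac{\min\{s,B\}}B\sigma_i^2+\tau^2\le\frac{2s}{s+B}\sigma_i^2+\tau^2.
$$
Consequently,
$$
\Psi_s\le2\sum_{j=1}^B\sum_{i\in I_1}\log\Big(2+\frac{s\,\sigma_i^2}{(s+B)\sigma_j^2}\Big)+s\,\psi_{s+1}.
$$
Assigning every column to $I_1$ in (6) bounds the first term by $C\mu$. If $s\ge B$, the second term equals $sB$, and (5) finishes the proof.

Suppose that $s<B$. The smallest singular value in a full group is at least every singular value in the next group. Therefore
$$
\sum_{p\le B/s}s\,\sigma_{ps}^2\ge\sum_{l>s}\sigma_l^2=B\tau^2.
$$
Call a full group *heavy* if $\sigma_{ps}^2\ge\tau^2/2$. The other groups contribute at most $B\tau^2/2$ to the left side. So the numbers $x_p=2s\sigma_{ps}^2/\tau^2$, taken over heavy groups, sum to at least $B$. Each is at least $s$.

We can thus assign all columns to heavy groups with $n_p\le\lceil x_p\rceil$, which gives $s+n_p\le3x_p$. For this assignment, (6) yields
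$$
\mu\ge c\,s\sum_j\log\Big(2+\frac{\tau^2}{6\sigma_j^2}\Big)\ge c'\,s\,\psi_{s+1}.
$$
This bounds the second term and proves the claim. ∎

### A.4 Proof of Theorem 3

**Part (a), upper bound.** If $r\le B$, use XConv with $Cr$ sign probes. It is $(\varepsilon,\delta)$-accurate by the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). Each sketch entry takes at most $2L$ bits.

If $r>B$, store $X^\top X$ exactly, in $CB^2L$ bits. The case $X=0$ is then trivial. Otherwise, both passes compute the same factorization $X^\top X=R^\top R$, with $R$ of full row rank. We have $X=QR$ for a matrix $Q$ with orthonormal columns, and $XY^\top=Q(YR^\top)^\top$. Apply Theorem 1 to $Q$, with $Cr$ probes and residual $YR^\top$. All singular values of $Q$ equal one, so this costs at most $CrB$ further bits.

**Part (a), lower bound.** Let $s=gt\asymp r$, and let $\mu$ be the memory after applying Lemma 5.

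First take $X$ to be a uniform $s\times B$ sign matrix, and read column $j$ with $y=e_j$ and $h=2$. Lemmas 5 and 6 give $\mu\ge csB$.

Next put $k=\min\{s,\lfloor B/2\rfloor\}$ and $D=\lfloor L/2\rfloor$. With uniform signs $b_{ljm}$, take
$$
X=(I_k\ \ U),\qquad U_{lj}=\sum_{0\le m<D}b_{ljm}3^m.
$$
Then $X\in\mathcal X_L$. As in Step 2 above, the decoder cancels the known digits, now using the identity columns. With $h=3^m$, what remains satisfies $\|Xy\|^2/h^2\le9k/4$. Among the $n=k(B-k)D$ signs, the expected number of mistakes is thus at most $4\eta n\le n/5$. Hence
$$
\mu\ge n/10\ge cB\min\{r,B\}L.
$$

**Part (b).** We use the identity of Guo et al. (2005). Let $U$ be a square-integrable random vector, let $\xi$ be an independent standard Gaussian vector, and put $U_\gamma=U-\gamma^{-1/2}\xi$. Then, in nats,
$$
I(U;U_1)=\frac12\int_0^1\mathbb E\big\|U-\mathbb E[U\mid U_\gamma]\big\|^2\,d\gamma.\tag{7}
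$$

By enlarging $C$, we may assume that $L$ and $B/r$ exceed a large absolute constant. For schemes that may be biased, we may assume the same of $r$. Put
$$
q=\big\lfloor\min\{L,B/r\}^{1/2}\big\rfloor,\qquad k=qr,\qquad n=k(B-k).
$$
Take $X=(I_k\ \ U)$, where the $n$ entries of $U$ are independent and uniform on the integers of absolute value less than $2^{L-1}$.

*The stored string improves a noisy copy of $U$.* Fix $\gamma$, let $h=\gamma^{-1/2}$, and give $U_\gamma$ to the decoder. Fix an entry $(l,j)$. Let $w\sim\mathcal N(0,h^2I_k)$ be column $j$ of $U-U_\gamma$.

For a parameter $\nu\ge1$, the decoder draws an independent $a\sim\mathcal N(0,(\nu-1)h^2)$. It queries $Y=e_ly^\top$ with
$$
y=\binom{ae_l-U_\gamma e_j}{e_j},\qquad\text{so that}\qquad Xy=w':=w+ae_l.
$$
Here $A=w'e_l^\top$ and $\operatorname{tr}A=w_l+a$. Write $\widehat G-a=w_l+E$. The hypothesis gives
$$
\mathbb EE^2\le\frac{\mathbb E\|w'\|^2+\mathbb E(w_l')^2}{r}=\beta h^2,\qquad\beta=\frac{k-1+2\nu}{r}.
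$$

The pair $(X,w')$ determines $y$, so $E$ is a function of $(X,w',\omega)$. Also $\mathbb E[w_l\mid X,w',\omega]=w_l'/\nu$, which has variance $h^2/\nu$. By Cauchy–Schwarz,
$$
|\mathbb E\,w_lE|\le\zeta h^2,\qquad\zeta=\sqrt{\beta/\nu}.
$$
For a general scheme, choose $\nu=kr^{-1/3}$. Then $\beta\le q(1+2r^{-1/3})$ and $\zeta\le2r^{-1/3}\le1$. For an unbiased scheme, choose $\nu=1$. Then $\beta\le q+1$, and we may take $\zeta=0$ because $\mathbb E\,w_lE=0$.

The best constant multiple of $\widehat G-a$ estimates $w_l$ with mean squared error at most $(1-\vartheta)h^2$, where
$$
\vartheta=\frac{(1-\zeta)^2}{3+\beta}\ge\frac{1-C(r^{-1/3}+1/q)}{q}.
$$
The term $r^{-1/3}$ is absent for unbiased schemes. Summing over the entries gives
$$
\mathbb E\big\|U-\mathbb E[U\mid U_\gamma,M,\omega]\big\|_F^2\le(1-\vartheta)\,n/\gamma.\tag{8}
$$

*Integration over the noise level.* Apply (7) conditionally on $(M,\omega)$. Bound the integrand by $n4^{L-1}$ for $\gamma\le4^{-L}$, and by (8) for larger $\gamma$. In bits, this gives
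$$
I(U;U_1\mid M,\omega)\le n+(1-\vartheta)nL.
$$

On the other hand, $H(U)\ge n(L-1)$. Also $U=[U_1]+[\xi]$ entrywise almost surely, and a rounded standard Gaussian has entropy below three bits. So $I(U;U_1)\ge n(L-4)$. By the chain rule,
$$
\mathbb E|M|\ge I(U;M\mid\omega)\ge I(U;U_1)-I(U;U_1\mid M,\omega)\ge n(\vartheta L-5).
$$
The last quantity equals
$$
rBL\Big(1-\frac{qr}B\Big)\Big(q\vartheta-\frac{5q}L\Big).
$$
Finally, $qr/B\le\sqrt{r/B}$, $q/L\le L^{-1/2}$ and $1/q\le2\big(L^{-1/2}+\sqrt{r/B}\big)$. Substituting these bounds proves part (b). ∎
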